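\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\Ms}{M^\star}
\newcommand{\Us}{U_\star}
\newcommand{\Vs}{V_\star}
\newcommand{\Mh}{\widehat M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}

\begin{document}
\title{Nonconvex Matrix Completion with Arbitrary\\ Linearly Parameterized Factors}
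\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prior knowledge about a partially observed low-rank matrix can often be expressed by letting its factors depend linearly on a parameter. Chen, Li and Ma bounded the error of all local minima of a least squares objective under an algebraic condition called correlated parametric factorization. We remove that condition. For every linear or affine parameterization that can represent the rank-$r$ target, we fit a sum of $k$ copies of the model with a penalty on excess rank. With high probability, every local minimum is exact without noise and stable with noise. For bounded incoherence and condition number, $k=2r^2+O(r)$ copies suffice, however many parameters the model has. This order is optimal: spurious local minima can occur for every $k\le r^2/4$. The required sampling rate is linear in the rank rather than quadratic, up to logarithms, and it adapts to the parameterization. For Gaussian parameterizations with $d$ parameters, which violate the earlier condition almost surely, $d+r^2$ entries suffice up to logarithmic factors.
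\end{abstract}

\section{Introduction}
In matrix completion, a low-rank matrix has to be reconstructed from a small random set of its entries. Let $\Ms\in\R^{n_1\times n_2}$ have rank $r$, let $N$ be a noise matrix, and put $M=\Ms+N$. The data are $\PO(M)$, where $\Omega$ is sampled at rate $p$ and $\PO$ sets the entries outside $\Omega$ to zero.

Chen, Li and Ma \cite{CLM} model prior knowledge by linear maps $X:\R^d\to\R^{n_1\times r}$ and $Y:\R^d\to\R^{n_2\times r}$ with $\Ms=X(\xi)Y(\xi)^\top$ for some $\xi$. They study the objective
\begin{equation}\label{eq:old}
\frac1{2p}\|\PO(XY^\top-M)\|_F^2+\frac18\|X^\top X-Y^\top Y\|_F^2+\lambda\big(G_\alpha(X)+G_\alpha(Y)\big)
\end{equation}
at $X=X(\theta)$, $Y=Y(\theta)$, where $G_\alpha(X)=\sum_i(\|X_i\|-\alpha)_+^4$ penalizes long rows. Their main theorem bounds the error of every local minimum once
\begin{equation}\label{eq:oldrate}
p\gtrsim\max\{\mu r\log(n_{\max})/n_{\min},\ \mu^2r^2\kappa^2n_{\max}/n_{\min}^2\},
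\end{equation}
with $\mu$ the incoherence and $\kappa$ the condition number. It assumes \emph{correlated parametric factorization} (CPF): for every $\theta$ there is a $\xi$ with
\begin{equation}\label{eq:cpf}
\Ms=X(\xi)Y(\xi)^\top,\quad X(\xi)^\top X(\xi)=Y(\xi)^\top Y(\xi),\quad X(\theta)^\top X(\xi)+Y(\theta)^\top Y(\xi)\succeq0 .
\end{equation}

CPF says that the true factors can be balanced, and then rotated into alignment with any other point, without leaving the model. It holds for positive semidefinite (PSD), subspace-constrained and skew-symmetric matrices \cite{CLM}. It fails in general for other natural models, such as
\begin{itemize}
\item factors with a prescribed pattern of zeros, as in confirmatory factor analysis;
\item factors whose columns lie in different known feature spaces;
\item Toeplitz factors, or combinations $\sum_a\theta_aA_a$ of known matrices.
\end{itemize}

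We keep only the first equation of \eqref{eq:cpf}, which says that the model is correct. The objective must then change, because \eqref{eq:old} can have spurious local minima even with all entries observed (Proposition~\ref{prop:lower}). We take $k$ parameter vectors $\Theta=(\theta_1,\dots,\theta_k)$ and set
\begin{equation}\label{eq:lift}
X=[X(\theta_1),\dots,X(\theta_k)],\quad Y=[Y(\theta_1),\dots,Y(\theta_k)],\quad \Mh=XY^\top=\sum_{l=1}^kX(\theta_l)Y(\theta_l)^\top .
\end{equation}
Our objective is
\begin{equation}\label{eq:F}
F_k(\Theta)=\frac1{2p}\|\PO(XY^\top-M)\|_F^2+R(X,Y)+\beta\,T(X,Y).
\end{equation}
Here $R$ penalizes long rows and large singular values, and replaces both regularizers of \eqref{eq:old}. The term $T$ penalizes rank in excess of $r$ and is identically zero for $k=1$. Both are defined in Section~\ref{sec:ass}.

We prove that $F_k$ has no spurious local minimum once $k$ is of order $r^2$, and that this order cannot be lowered. The extra copies preserve the benefit of the prior knowledge: neither our sample size nor our error bound depends on $k$, and both are governed by an effective dimension of the original model.

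\subsection{Related Work}
The global geometry of matrix completion was analyzed in \cite{GLM,GJZ,CL}, and \cite{CLM} is the work closest to ours. The rate \eqref{eq:oldrate} of \cite{CL,CLM} is the best we know for a statement about all local minima. For subspace constraints of dimensions $s_1,s_2$, Zilber and Nadler \cite{ZN} exclude bad local minima with order $s_1s_2\log n_{\max}$ entries. Recent results for specially initialized algorithms need fewer samples. Yang and Ma \cite{YM} obtain a sample size linear in the subspace dimension and quadratic in $r$. Cai, Lu and You \cite{CLY} obtain one linear in $r$ for unstructured matrices. None of these results covers general linear constraints on the factors. Such constraints are known to cause difficulties: factorization with fixed supports is NP-hard and can have spurious valleys \cite{LRG}.

Summing copies of a homogeneous model is an established device, as is the fact that a rank-deficient local minimum is then global \cite{BMP,JBAS,HV}. In our setting, dimension counting guarantees rank deficiency only for $k>d$, and $d$ can be as large as $(n_1+n_2)r$. Dimension-free overparameterization is known for unconstrained factors \cite{RZ,McR}. Our penalty $T$ is a relative of the truncated nuclear norm \cite{Hu}.

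Our sampling argument borrows three ideas: covers built from mistake bounds \cite{TZ}, matrix multiplicative weights \cite{TRW,HKS}, and counting entries one scale at a time \cite{HR}. The resulting inequality is similar in form to the fast rates for the max norm in \cite{FS}.

\subsection{Notation}
Put $n=n_1+n_2$, $n_{\min}=\min(n_1,n_2)$ and $n_{\max}=\max(n_1,n_2)$. For a matrix $A$, we write $A_i$ for its $i$th row, $A_I$ for $A$ with the rows outside $I$ set to zero, $\sigma_j(A)$ for its $j$th singular value and $\|A\|$ for its spectral norm. Let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega$, and let $\|A\|_\Omega^2=p^{-1}\|\PO(A)\|_F^2$. All projectors are orthogonal, and $P^\perp$ is the projector complementary to $P$. We set
\[
\tail(A)=\sum_{j>r}\sigma_j(A)^2=\min\{\|P^\perp A\|_F^2:\ P\text{ a projector of rank }r\}.
\]
For a space $\mathcal A$ of matrices with $r$ columns, $\mathcal A^k$ is the space of horizontal concatenations of $k$ of its elements. The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

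\subsection{Organization of the Paper}
Section~\ref{sec:main} contains the meta-theorem, its consequences and the lower bound on $k$. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} discusses limitations. The auxiliary lemmas are proved in the appendices.

\section{Main Results}\label{sec:main}
\subsection{Assumptions}\label{sec:ass}
\begin{assumption}[Correct linear model]\label{ass}
The maps $X(\cdot)$ and $Y(\cdot)$ are linear, and there is a $\xi\in\R^d$ such that $\Ms=UV^\top$ with $U=X(\xi)$ and $V=Y(\xi)$.
\end{assumption}

Affine maps are included by homogenization: use $(\theta_0,\theta)\mapsto\theta_0X(0)+X(\theta)-X(0)$, and likewise for $Y$. We allow both sampling models of \cite{CLM}.

\begin{model}\label{m1}
The $\delta_{ij}$ are independent Bernoulli$(p)$ variables.
\end{model}
\begin{model}\label{m2}
Here $n_1=n_2$, the $\delta_{ij}$ with $i<j$ are independent Bernoulli$(p)$ variables, $\delta_{ji}=\delta_{ij}$, and $\delta_{ii}=0$.
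\end{model}

Let $\Ms=\Us\Lambda\Vs^\top$ be a reduced singular value decomposition. The objective is tuned with any numbers $\gamma,\sigma,\mu>0$ such that, for all $i,j$,
\begin{equation}\label{eq:bounds}
\|U\|^2,\|V\|^2\le\gamma,\qquad \sigma_r(\Ms)\ge\sigma,\qquad \|(\Us)_i\|^2\le\frac{\mu r}{n_1},\qquad\|(\Vs)_j\|^2\le\frac{\mu r}{n_2}.
\end{equation}
Put $\kappa=\gamma/\sigma$, and note that $\kappa,\mu\ge1$. If $U^\top U=V^\top V$, as CPF provides, we may take $\gamma=\sigma_1(\Ms)$ and $\sigma=\sigma_r(\Ms)$, so that $\kappa$ is the usual condition number. Let
\[
\alpha_1^2=\frac{\mu r\gamma}{n_1},\quad \alpha_2^2=\frac{\mu r\gamma}{n_2},\quad \tau=\frac{\sigma^2}{200\gamma},\quad w_i=1+\frac{\sum_j\delta_{ij}}{pn_2},\quad w_j'=1+\frac{\sum_i\delta_{ij}}{pn_1},
\]
and $H(X)=\sum_j(\sigma_j(X)^2-\gamma)_+^2$. The penalties in \eqref{eq:F} are
\begin{align*}
R(X,Y)&=\frac\gamma{\alpha_1^2}\sum_iw_i(\|X_i\|-\alpha_1)_+^4+\frac\gamma{\alpha_2^2}\sum_jw_j'(\|Y_j\|-\alpha_2)_+^4+H(X)+H(Y),\\
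T(X,Y)&=\tail\big([\sqrt\tau X,\ XY^\top]\big)+\tail\big([\sqrt\tau Y,\ YX^\top]\big).
\end{align*}

The remaining quantities enter only the analysis. Fix subspaces $\cX\subset\R^{n_1\times r}$ and $\cY\subset\R^{n_2\times r}$, not depending on $\Omega$, such that
\[
X(\theta)+\Us B\in\cX\quad\text{and}\quad Y(\theta)+\Vs B\in\cY\qquad\text{for all }\theta\in\R^d,\ B\in\R^{r\times r}.
\]

\begin{definition}\label{def:s}
A number $s$ is an \emph{effective dimension} if
\[
\|A_I\|_F^2\le\frac s{n_1}\|A\|_F^2\quad\text{and}\quad\|B_J\|_F^2\le\frac s{n_2}\|B\|_F^2
\]
for all $A\in\cX$, $B\in\cY$ and all sets $I,J$ of at most $r$ rows. In the \emph{invariant case}, where $\cX$ and $\cY$ are closed under right multiplication by $r\times r$ matrices, this is required only for single rows.
\end{definition}

This imposes no restriction on the model, since $s=n_{\max}$ always qualifies. Let $P_{\mathcal U}$ and $P_{\mathcal V}$ project onto the spans of all columns of elements of $\cX$ and of $\cY$. We measure the noise by
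\[
\psi_1=\max_{\substack{A\in\cX,\ B\in\cY\\ \|A\|_F=\|B\|_F=1}}\ip{\PO(N)}{AB^\top},\qquad \psi_2=\|P_{\mathcal U}\PO(N)P_{\mathcal V}\|.
\]
The products in this maximum have nuclear norm at most one, so $\psi_1\le\psi_2\le\|\PO(N)\|$.

\subsection{A Meta-Theorem}
\begin{theorem}\label{thm:main}
There are absolute constants $\beta\in(0,1/4]$ and $c_0,C_1,C_2,C_3>0$ with the following property. Let Assumption~\ref{ass} and \eqref{eq:bounds} hold, let $s$ be an effective dimension, and let $\Omega$ follow Model~\ref{m1} or~\ref{m2}. Suppose that
\begin{equation}\label{eq:rate}
p\,n_1n_2\ge C_1\mu\kappa^2\,rs\log^3n,\qquad k\ge\min\{d+1,\ 2r^2+C_2\mu\kappa^4r\}.
\end{equation}
Under Model~\ref{m2}, suppose also that $n_1\ge C_1\mu\kappa^2r$. Then, with probability at least $1-n^{-3}$, for every $N$, every local minimum of $F_k$ satisfies
\begin{equation}\label{eq:err1}
\|\Mh-\Ms\|_F^2\le C_3\,\mu\kappa^2\,\frac{r\psi_1^2}{p^2}.
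\end{equation}
If in addition $\psi_1\le c_0p\sigma/\kappa$, then
\begin{equation}\label{eq:err2}
\|\Mh-\Ms\|_F^2\le\frac{C_3r}{p^2}\min\{\kappa^2\psi_1^2,\ \psi_2^2\}.
\end{equation}
For $N=0$, every local minimum is global and has $\Mh=\Ms$.
\end{theorem}

For Gaussian noise, the product $rs$ governs the error as well as the sample size.

\begin{corollary}\label{cor:noise}
In the setting of Theorem~\ref{thm:main} with Model~\ref{m1}, let $N$ have independent $\mathcal N(0,\nu^2)$ entries, independent of $\Omega$. With probability at least $1-2n^{-3}$, every local minimum satisfies $\|\Mh-\Ms\|_F^2\le C\mu\kappa^2\nu^2rs\log(n)/p$.
\end{corollary}

\subsection{Implications for General and Previously Studied Models}
Taking $s=n_{\max}$ shows that the rate
\[
p\ge C_1\mu r\kappa^2\log^3(n)/n_{\min}
\]
suffices for \emph{every} linear or affine parameterization. It also implies the extra condition for Model~\ref{m2}. This covers the three families listed in the introduction, as well as PSD and skew-symmetric matrices. Compared with the second term of \eqref{eq:oldrate}, a factor $\mu r\,n_{\max}/n_{\min}$ is replaced by $\log^3n$.

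Next suppose that the columns of the factors lie in the ranges of known orthonormal matrices $\widetilde U\in\R^{n_1\times s_1}$ and $\widetilde V\in\R^{n_2\times s_2}$, with squared row norms at most $\tilde\mu s_1/n_1$ and $\tilde\mu s_2/n_2$. Any further linear constraints are allowed. The spaces $\cX=\widetilde U\R^{s_1\times r}$ and $\cY=\widetilde V\R^{s_2\times r}$ fall under the invariant case with $s=\tilde\mu\max(s_1,s_2)$. The sample size then depends on $n$ only logarithmically.

In each of the three examples of \cite{CLM}, the error bound is obtained by first bounding the error by $Cr\psi_2^2/p^2$. Inequality \eqref{eq:err2} recovers this bound under the stated noise condition.

\subsection{Nonconvex Matrix Completion with a Generic Parameterization}
The theorem also exploits structure that no subspace constraint can express.

\begin{corollary}\label{cor:generic}
Let $n_1=n_2=m$, $\log m\le r\le cm$ and $d\le cmr$, with $c$ sufficiently small. Let $X(\theta)=\sum_a\theta_aA^{(a)}$ and $Y(\theta)=\sum_a\theta_aB^{(a)}$, where the $m\times r$ matrices $A^{(a)},B^{(a)}$ have independent $\mathcal N(0,1/m)$ entries. Let $\xi$ be a fixed unit vector. Then CPF fails almost surely.

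Take $\gamma=4$, $\sigma=1/4$, $\mu$ a large absolute constant, and $k\ge2r^2+Cr$. Let $\Omega$ and $N$ be as in Corollary~\ref{cor:noise}, independent of the maps. If
\[
pm^2\ge C(d+r^2\log m)\log^3m,
\]
then, with probability at least $1-Cm^{-3}$, every local minimum of $F_k$ satisfies
\[
\|\Mh-\Ms\|_F^2\le C\nu^2(d+r^2\log m)\log(m)/p .
\]
\end{corollary}

For $d\ge r^2$, the sample size equals the number of parameters up to logarithms. If $dr\ge m$, the columns of the $A^{(a)}$ span $\R^m$, as do those of the $B^{(a)}$. Relaxing such a model to subspace constraints would discard all prior knowledge. For example, when $d=m$ and $r=\sqrt m$, the corollary needs order $m\log^4m$ entries, while an unstructured matrix of that rank has order $m^{3/2}$ degrees of freedom.

\subsection{Necessity of Order $r^2$ Copies}
\begin{proposition}\label{prop:lower}
Let $r$ be even and let $n_1=n_2$ be a multiple of $r$. There are a linear parameterization with $X(\cdot)=Y(\cdot)$ and a matrix $\Ms$ satisfying Assumption~\ref{ass} and \eqref{eq:bounds} with $\gamma=\sigma=\mu=1$, for which the following holds. If all entries are observed without noise, then $F_k$ has a nonglobal local minimum for every $1\le k\le r^2/4$ and every tuning with $\gamma\ge2$, $\sigma\le1$, $\mu\ge1$. So does \eqref{eq:old}, for all $\lambda\ge0$ and $\alpha^2\ge2r/n_1$.
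\end{proposition}

With $\gamma=2$, $\sigma=\mu=1$ and $n_1$ large, this example meets every hypothesis of Theorem~\ref{thm:main} except the one on $k$.

\section{Proofs}\label{sec:proofs}
Dividing both maps by $\sqrt\gamma$, and $\Ms,N,\sigma$ by $\gamma$, divides $F_k$ by $\gamma^2$. In the proof of Theorem~\ref{thm:main}, including the appendices, we therefore assume
\[
\gamma=1,\qquad\sigma=1/\kappa,\qquad\tau=1/(200\kappa^2).
\]
As $\Ms$ has rank $r$, we have $U=\Us\Us^\top U$ and $V=\Vs\Vs^\top V$. Hence $\|U_i\|\le\alpha_1$, $\|V_j\|\le\alpha_2$ and $R(U,V)=0$. For a point $\Theta$ with factors \eqref{eq:lift}, write $R,T$ for the values of the penalties, and put
\[
Z=\begin{bmatrix}X\\Y\end{bmatrix},\quad W=\begin{bmatrix}U\\V\end{bmatrix},\quad E=\Mh-\Ms,\quad e=\|E\|_F,\quad L=\tfrac12\|E\|_\Omega^2+R+\beta T .
\]
Let $P_\star=\Us\Us^\top$ and $Q_\star=\Vs\Vs^\top$. Cauchy--Schwarz over the blocks gives, for every $k'\ge1$,
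\begin{equation}\label{eq:psi}
|\ip{\PO(N)}{AB^\top}|\le\psi_1\|A\|_F\|B\|_F\qquad(A\in\cX^{k'},\ B\in\cY^{k'}).
\end{equation}
We work on the event where Lemmas~\ref{lem:upper} and~\ref{lem:sampling} hold. It depends only on $\Omega$ and has probability at least $1-2n^{-4}\ge1-n^{-3}$. The constants are chosen in the order $C_1,\beta,C_2,c_0,C_3$.

\subsection{An Auxiliary Function}
Fix $\Theta$, and let $P,Q$ be rank-$r$ projectors attaining the two tails in $T$. For a symmetric $n\times n$ matrix $S$ with blocks $S_{11},S_{12},S_{22}$, define
\[
T_{P,Q}(S)=\tau\tr(P^\perp S_{11})+\tau\tr(Q^\perp S_{22})+\|P^\perp S_{12}\|_F^2+\|S_{12}Q^\perp\|_F^2 .
\]
Let $g_1(x)=(\sqrt{x_+}-\alpha_1)_+^4$, and define $g_2$ likewise with $\alpha_2$. For $x>\alpha_1^2$ and $y=1-\alpha_1/\sqrt x$, we have $g_1'(x)=2xy^3$ and $g_1''(x)=3y^2-y^3$. Thus
\begin{equation}\label{eq:g}
g_1'\ge0,\qquad0\le g_1''\le2,\qquad x\le4\alpha_1^2+4g_1'(x),
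\end{equation}
and similarly for $g_2$. Writing $(\cdot)_+$ also for the positive part of a symmetric matrix, set
\begin{align*}
\phi(S)={}&\tfrac12\|S_{12}-M\|_\Omega^2+\alpha_1^{-2}\sum_iw_ig_1((S_{11})_{ii})+\alpha_2^{-2}\sum_jw_j'g_2((S_{22})_{jj})\\
&+\|(S_{11}-I)_+\|_F^2+\|(S_{22}-I)_+\|_F^2+\beta T_{P,Q}(S).
\end{align*}
The term $\|(S_{11}-I)_+\|_F^2$ is the squared distance to the convex set $\{S_{11}\preceq I\}$. It is convex, with $2$-Lipschitz gradient $2(S_{11}-I)_+\succeq0$. Hence $\phi$ is convex and differentiable, and
\begin{equation}\label{eq:smooth}
\phi(S+K)\le\phi(S)+\ip{\nabla\phi(S)}K+q(K),
\end{equation}
where
\begin{align*}
q(K)={}&\tfrac12\|K_{12}\|_\Omega^2+2\beta\|K_{12}\|_F^2+\|K_{11}\|_F^2+\|K_{22}\|_F^2\\
&+\alpha_1^{-2}\sum_iw_i(K_{11})_{ii}^2+\alpha_2^{-2}\sum_jw_j'(K_{22})_{jj}^2 .
\end{align*}

The next lemma takes the place of CPF. Its proof adds multiples of $\xi$ to the copies, with coefficients chosen so that the corresponding combination of the current copies is small. The penalty $T$ forces such a combination to exist.

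\begin{lemma}\label{lem:local}
For any fixed $\beta\in(0,1/4]$ and $C_2$ large enough in terms of $\beta$, every local minimum of $F_k$ satisfies
\[
\phi(ZZ^\top)-\phi(WW^\top)\le\frac L4+\frac{\psi_1}p\min\{T/\tau,\ \|Z\|_F^2\}.
\]
\end{lemma}

\begin{proof}
With $P,Q$ held fixed, the function $\Theta'\mapsto\phi(Z'Z'^\top)$ is at least $F_k(\Theta')$ and equals it at $\Theta$. So $\Theta$ is a local minimum of this function too. Put $\Gamma=\nabla\phi(ZZ^\top)$. For $v\in\R^k$, let $X_v=X(\sum_lv_l\theta_l)$ and $Y_v=Y(\sum_lv_l\theta_l)$, and stack them into $Z_v$. Stationarity in each $\theta_l$ and linearity give
\begin{equation}\label{eq:first}
\ip\Gamma{Z_vZ_v^\top}=0,\qquad\ip\Gamma{Z_vW^\top}=0\qquad\text{for all }v.
\end{equation}
In particular, $\ip\Gamma{ZZ^\top}=0$.

\emph{Step 1: the second-order condition.} Let $\|v\|=1$. Replacing each $\theta_l$ by $\theta_l+\eps v_l\xi$ adds $\eps K+\eps^2WW^\top$ to $ZZ^\top$, where $K=Z_vW^\top+WZ_v^\top$. By \eqref{eq:smooth}, \eqref{eq:first} and local minimality, letting $\eps\to0$ gives $0\le\ip\Gamma{WW^\top}+q(K)$.

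We have $K_{12}=X_vV^\top+UY_v^\top$, $K_{11}=X_vU^\top+UX_v^\top$ and $|(K_{11})_{ii}|\le2\alpha_1\|(X_v)_i\|$, and similarly for $K_{22}$. Lemma~\ref{lem:upper} therefore gives $q(K)\le(2+1+4+12)\|Z_v\|_F^2$. By convexity,
\begin{equation}\label{eq:second}
\phi(ZZ^\top)-\phi(WW^\top)\le\ip\Gamma{ZZ^\top-WW^\top}\le19\|Z_v\|_F^2 .
\end{equation}
If $k>d$, some unit $v$ has $Z_v=0$, and the lemma follows. Otherwise $k\ge2r^2+C_2\mu\kappa^4r$.

\emph{Step 2: a small combination.} The conditions $PX_v=0$ and $QY_v=0$ amount to $2r^2$ linear equations in $v$. Let $v^1,\dots,v^{k'}$ be an orthonormal basis of their solutions, so that $k'\ge C_2\mu\kappa^4r$. Let $\bar Z=[Z_{v^1},\dots,Z_{v^{k'}}]$, with upper and lower blocks $\bar X,\bar Y$. Completing this basis to one of $\R^k$ shows that $\bar Z\bar Z^\top\preceq ZZ^\top$. Since $P\bar X=0$ and $Q\bar Y=0$,
\begin{equation}\label{eq:barZ}
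\|\bar Z\|_F^2\le\|P^\perp X\|_F^2+\|Q^\perp Y\|_F^2\le\min\{T/\tau,\|Z\|_F^2\}.
\end{equation}
Define
\[
\Phi_0=\alpha_1^{-2}\sum_iw_ig_1'(\|X_i\|^2)\|\bar X_i\|^2+\alpha_2^{-2}\sum_jw_j'g_2'(\|Y_j\|^2)\|\bar Y_j\|^2,\qquad\Phi=\Phi_0+\beta\tau\|\bar Z\|_F^2 .
\]
By \eqref{eq:first}, $\ip\Gamma{\bar Z\bar Z^\top}=0$. We expand this identity and drop the nonnegative contribution of $H$:
\begin{align}
\Phi&\le-\tfrac1p\ip{\PO(E-N)}{\bar X\bar Y^\top}-2\beta\ip{P^\perp\Mh+\Mh Q^\perp}{\bar X\bar Y^\top}\notag\\
&\le\sqrt{2L}\,\big(\|\bar X\bar Y^\top\|_\Omega^2+\|\bar X\bar Y^\top\|_F^2\big)^{1/2}+\frac{\psi_1}{2p}\|\bar Z\|_F^2 .\label{eq:Phi}
\end{align}
The second line uses \eqref{eq:psi}, $\|P^\perp\Mh+\Mh Q^\perp\|_F^2\le2T$ and $\|E\|_\Omega^2+8\beta^2T\le2L$. Next,
\begin{align*}
\|\bar X\bar Y^\top\|_\Omega^2+\|\bar X\bar Y^\top\|_F^2
&\le\frac12\sum_{i,j}\Big(1+\frac{\delta_{ij}}p\Big)\Big(\frac{n_1}{n_2}\|\bar X_i\|^4+\frac{n_2}{n_1}\|\bar Y_j\|^4\Big)\\
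&=\frac{n_1}2\sum_iw_i\|\bar X_i\|^4+\frac{n_2}2\sum_jw_j'\|\bar Y_j\|^4\\
&\le6\mu r\|\bar Z\|_F^2+2\mu r\Phi_0\le\frac{6\mu r}{\beta\tau}\Phi .
\end{align*}
In the last line we bounded one factor $\|\bar X_i\|^2\le\|X_i\|^2$ by \eqref{eq:g}, did the same for $\bar Y_j$, and applied Lemma~\ref{lem:upper}. Substituting into \eqref{eq:Phi} and using $\sqrt{xy}\le(x+y)/2$ gives
\[
\beta\tau\|\bar Z\|_F^2\le\Phi\le\frac{12\mu r}{\beta\tau}L+\frac{\psi_1}p\|\bar Z\|_F^2 .
\]
One of the $k'$ basis vectors has $\|Z_v\|_F^2\le\|\bar Z\|_F^2/k'$. For this vector, \eqref{eq:second} gives
\[
\phi(ZZ^\top)-\phi(WW^\top)\le\frac{228\mu r}{k'\beta^2\tau^2}L+\frac{19}{k'\beta\tau}\cdot\frac{\psi_1}p\|\bar Z\|_F^2 .
\]
For large $C_2$ the two coefficients are at most $1/4$ and $1$. Now apply \eqref{eq:barZ}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Two further lemmas hold at every point $\Theta$, with constants independent of $\beta$. They are proved in Appendix~\ref{app:aux}. The first controls the cost of evaluating the truth with the projectors $P,Q$ of the current point, and the distance of the factors from the true column spaces.

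\begin{lemma}\label{lem:geom}
We have $T_{P,Q}(WW^\top)\le T/5+R+16e^2$. Moreover, $X=\Us B_X+\Delta_X$ and $Y=\Vs B_Y+\Delta_Y$ with $\|B_X\|,\|B_Y\|\le1$, $\Delta_X\in\cX^k$ and $\Delta_Y\in\cY^k$, in such a way that $D=B_XB_Y^\top-\Lambda$ satisfies
\[
u^2:=\|\Delta_X\|_F^2+\|\Delta_Y\|_F^2+\|D\|_F^2\le C\kappa^2(T+R+e^2).
\]
\end{lemma}

In this notation,
\begin{equation}\label{eq:decomp}
E=\Us D\Vs^\top+\Delta_X(\Vs B_Y)^\top+\Us B_X\Delta_Y^\top+\Delta_X\Delta_Y^\top .
\end{equation}

\begin{lemma}\label{lem:rsc}
If $C_1$ is large enough, then $e^2\le C(\|E\|_\Omega^2+R)+T/320$.
\end{lemma}

Together these lemmas give $T_{P,Q}(WW^\top)\le T/4+C_4(\frac12\|E\|_\Omega^2+R)$ for an absolute constant $C_4\ge1$. We set $\beta=1/(4C_4)$. Then
\begin{equation}\label{eq:control}
\beta T_{P,Q}(WW^\top)\le L/4,\qquad e^2\le CL,\qquad u^2+T/\tau\le C\kappa^2L .
\end{equation}
Since $R(U,V)=0$,
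\[
\phi(ZZ^\top)-\phi(WW^\top)=L-\tfrac1p\ip{\PO(N)}E-\beta T_{P,Q}(WW^\top).
\]
At a local minimum, Lemma~\ref{lem:local} therefore yields
\begin{equation}\label{eq:master}
\frac L2\le\frac1p\ip{\PO(N)}E+\frac{\psi_1}p\min\{T/\tau,\|Z\|_F^2\}.
\end{equation}

\paragraph{Small noise: $\psi_1/p\le c_0/\kappa^2$.}
We have $\|\Us B_X\|_F,\|\Vs B_Y\|_F\le\sqrt r$. Applying \eqref{eq:psi} to the four terms of \eqref{eq:decomp} gives
\[
\ip{\PO(N)}E\le\psi_1(3\sqrt r\,u+u^2).
\]
For a second bound, split off $P_\star^\perp EQ_\star^\perp=(P_\star^\perp\Delta_X)(Q_\star^\perp\Delta_Y)^\top$, whose factors lie in $\cX^k$ and $\cY^k$. The remainder has rank at most $2r$ and Frobenius norm at most $e$. It is unchanged by $P_{\mathcal U}$ on the left and $P_{\mathcal V}$ on the right. Hence
\[
\ip{\PO(N)}E\le\psi_2\sqrt{2r}\,e+\psi_1u^2 .
\]
By \eqref{eq:control} and \eqref{eq:master},
\[
L\le Cp^{-1}\min\{\kappa\psi_1,\psi_2\}\sqrt{rL}+Cc_0L .
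\]
For small $c_0$ we get $L\le Crp^{-2}\min\{\kappa^2\psi_1^2,\psi_2^2\}$. This proves \eqref{eq:err2}, and hence \eqref{eq:err1}, in this case. If $N=0$, it gives $F_k(\Theta)=L=0$ and $E=0$.

\paragraph{Large noise: $z:=\psi_1/p>c_0/\kappa^2$.}
Let $I=\{i:\|X_i\|>2\alpha_1\}$. The definition of $R$ gives
\begin{equation}\label{eq:heavy}
\sum_{i\in I}\|X_i\|^4\le16\alpha_1^2R .
\end{equation}
By Cauchy--Schwarz, $\|X\|_F^2\le4\mu r+4\sqrt{\mu rR}$, and the same holds for $Y$. By \eqref{eq:psi}, $\ip{\PO(N)}E\le\psi_1(\|Z\|_F^2/2+r)$. So \eqref{eq:master} gives $L\le Cz(\mu r+\sqrt{\mu rL})$. It follows that $L\le C\mu r(z+z^2)\le C\mu r\kappa^2z^2$, which proves \eqref{eq:err1}. \qed

\subsection{Analysis for Gaussian Noise and Generic Parameterizations}
\begin{proof}[Proof of Corollary~\ref{cor:noise}]
For fixed $D_1\times D_2$ matrices $K_h$ and independent standard normal $\zeta_h$, the Gaussian series inequality \cite{Tropp} states that
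\[
\mathbb P\Big(\Big\|\sum_h\zeta_hK_h\Big\|\ge t\Big)\le(D_1+D_2)e^{-t^2/(2v)},\qquad v=\max\Big\{\Big\|\sum_hK_hK_h^\top\Big\|,\Big\|\sum_hK_h^\top K_h\Big\|\Big\}.
\]
Let $\pi_i:\cX\to\R^r$ and $\pi_j':\cY\to\R^r$ be the row maps. Then $\psi_1=\|\sum_{ij}\delta_{ij}N_{ij}\pi_i^\top\pi_j'\|$. Condition on an $\Omega$ in the event of the theorem. By Definition~\ref{def:s} and Lemma~\ref{lem:upper},
\[
\sum_{ij}\delta_{ij}\pi_i^\top\pi_j'\pi_j'^\top\pi_i\preceq\frac s{n_2}\sum_{ij}\delta_{ij}\pi_i^\top\pi_i\preceq2ps\,I,
\]
and the other variance has the same bound. As $\dim\cX+\dim\cY\le n^2$, we get $\psi_1^2\le20\nu^2ps\log n$ with probability at least $1-n^{-3}$. Insert this in \eqref{eq:err1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
We use the following fact \cite{DS}: with probability at least $1-2e^{-x^2/2}$, all singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie in $[\sqrt a-\sqrt b-x,\sqrt a+\sqrt b+x]$.

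By rotation invariance, take $\xi$ to be the first basis vector, so $U=A^{(1)}$ and $V=B^{(1)}$. A union bound over rows and over at most $m^r$ sets of $r$ rows gives the following with probability $1-Cm^{-3}$. The singular values of $U$ lie in $[1/2,2]$, all rows satisfy $\|U_i\|^2\le Cr/m$, and $\|U_I\|^2\le Cr\log(m)/m$ whenever $|I|\le r$. The last two bounds pass to $\Us$ with a factor $4$. The same holds for $V$, so \eqref{eq:bounds} is satisfied.

Define $\mathcal G(\theta_2,\dots,\theta_d)=P_\star^\perp\sum_{a\ge2}\theta_aA^{(a)}$, and let $\cX$ be the orthogonal sum of $\Us\R^{r\times r}$ and the range of $\mathcal G$. Given $U$, the map $\sqrt m\,\mathcal G$ is a standard Gaussian $(m-r)r\times(d-1)$ matrix in orthonormal coordinates. Restriction to $r$ rows is a contraction of rank at most $r^2$. So, with probability $1-Cm^{-3}$, all unit vectors $\theta'$ and all $|I|\le r$ satisfy
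\[
\|\mathcal G\theta'\|_F^2\ge r/4,\qquad\|(\mathcal G\theta')_I\|_F^2\le C(d+r^2+r\log m)/m .
\]
Define $\cY$ in the same way. Then $s=C(d/r+r\log m)$ is an effective dimension, and Corollary~\ref{cor:noise} applies.

Finally, $\mathcal G$ is almost surely injective. A parameter representing $\Ms$ has $P_\star^\perp X(\theta)=0$, so it equals $\pm\xi$. Since $U^\top U\ne V^\top V$ almost surely, \eqref{eq:cpf} fails.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
Write $r=2m$. Let $\Us$ consist of $n_1/r$ stacked copies of $\sqrt{r/n_1}\,I_r$, and put $\Ms=\Us\Us^\top$. Signed permutation matrices span $\R^{m\times m}$, so this space has a basis $O_1,\dots,O_{m^2}$ of orthogonal matrices. Choose $\lambda_0\in(0,1]$ with $\|\sum_lt_lO_l\|_F^2\ge\lambda_0\|t\|^2$ for all $t$, and put $\eps=\sqrt{\lambda_0/(4m^3)}$. For $\theta=(t,B)\in\R\times\R^{m\times m}$, define
\[
X(\theta)=Y(\theta)=\Us\begin{bmatrix}tI&\sqrt{1+\eps}\,B\\ \sqrt{1-\eps}\,B^\top&tI\end{bmatrix}.
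\]
The parameter $\xi=(1,0)$ represents $\Ms$, and the minimum of $F_k$ is zero. For copies $(t_l,B_l)$, $l\le k$, put $z=1-\|t\|^2$ and $b=\sum_l\|B_l\|_F^2/m$. Then
\begin{align*}
\|\Mh-\Ms\|_F^2={}&\Big\|(1+\eps)\sum_lB_lB_l^\top-zI\Big\|_F^2+\Big\|(1-\eps)\sum_lB_l^\top B_l-zI\Big\|_F^2\\
&+2\big(\sqrt{1+\eps}+\sqrt{1-\eps}\big)^2\Big\|\sum_lt_lB_l\Big\|_F^2 .
\end{align*}
Since $\|A\|_F^2\ge(\tr A)^2/m$, the first two terms sum to at least
\[
2m\big[(b-z)^2+\eps^2b^2\big]\ge v_0z^2,\qquad v_0=\frac{2m\eps^2}{1+\eps^2}>0 .
\]
For $k\le m^2$, consider the point $t=0$, $B_l=O_l/\sqrt{k(1+\eps^2)}$. There $\|\Mh-\Ms\|_F^2=v_0$. By continuity of the Gram matrix of the $B_l$, we have $\|\sum_lt_lB_l\|_F^2\ge\lambda_0\|t\|^2/(4m^2)$ in a neighborhood of this point. As $z^2\ge1-2\|t\|^2$, in that neighborhood
\[
\|\Mh-\Ms\|_F^2\ge v_0+(\lambda_0/m^2-4m\eps^2)\|t\|^2=v_0 .
\]
At the point itself, $XX^\top\preceq2\Us\Us^\top$, so $R=T=0$. The penalties are nonnegative, and hence the point is a local minimum of $F_k$ with positive value. For $k=1$, the penalties of \eqref{eq:old} also vanish at this point and at $\xi$. \qed

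\section{Discussion}\label{sec:disc}
Once the model is replicated, its correctness is the only structural condition needed for a benign landscape. The theorem recovers the matrix $\Ms$, and one should not expect to recover a single parameter $\xi$ efficiently in the same generality. Indeed, take $X(\theta)=Y(\theta)=\Us\operatorname{diag}(\theta)$ on a hyperplane $a^\top\theta=0$. A parameter representing $\Us\Us^\top$ is then a sign vector solving the Partition problem for $a$.

Some limitations remain. When CPF holds and $\mu r\kappa$ and $n_{\max}/n_{\min}$ are bounded, the rate \eqref{eq:oldrate} is smaller than our worst-case rate by two logarithms. Our tuning needs a lower bound on $\sigma_r(\Ms)$. For large noise, \eqref{eq:err1} carries a factor $\mu\kappa^2$ that is absent from the bound in \cite{CLM}. We do not know whether the number of copies has to depend on $\mu$ and $\kappa$. Finally, $T$ can be nonsmooth where the $r$th and $(r+1)$st singular values coincide, and we have not analyzed the running time of any algorithm.

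\begin{thebibliography}{99}\small
\bibitem{BMP} F. Bach, J. Mairal and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.
\bibitem{CLY} J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
\bibitem{CL} J. Chen and X. Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. arXiv:1711.01742.
\bibitem{CLM} J. Chen, X. Li and Z. Ma. Nonconvex matrix completion with linearly parameterized factors. arXiv:2003.13153.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{FS} R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. arXiv:1102.3923.
\bibitem{GJZ} R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708.
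\bibitem{GLM} R. Ge, J. D. Lee and T. Ma. Matrix completion has no spurious local minimum. arXiv:1605.07272.
\bibitem{HV} B. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540.
\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem{HKS} E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. arXiv:1204.0136.
\bibitem{Hu} Y. Hu, D. Zhang, J. Ye, X. Li and X. He. Fast and accurate matrix completion via truncated nuclear norm regularization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2013.
\bibitem{JBAS} M. Journ\'ee, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.}, 2010.
\bibitem{LRG} Q.-T. Le, E. Riccietti and R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. arXiv:2112.00386.
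\bibitem{McR} A. D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{TRW} K. Tsuda, G. R\"atsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{J. Mach. Learn. Res.}, 2005.
\bibitem{YM} Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.
\bibitem{RZ} R. Y. Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789.
\bibitem{TZ} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.}, 2002.
\bibitem{ZN} P. Zilber and B. Nadler. Inductive matrix completion: no bad local minima and a fast algorithm. arXiv:2201.13052.
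\end{thebibliography}

\appendix
\section{Proofs of the Auxiliary Results for Theorem~\ref{thm:main}}\label{app:aux}
\subsection{Preliminaries}
Both appendices assume the hypotheses of Theorem~\ref{thm:main}, with $\gamma=1$ and $C_1$ large. Constants $C$ in the appendices do not depend on $C_1$ or $\beta$.

\begin{lemma}\label{lem:upper}
With probability at least $1-n^{-4}$, all $A\in\cX$ and $B\in\cY$ satisfy
\begin{gather*}
\|AV^\top\|_\Omega^2\le2\|A\|_F^2,\qquad\sum_iw_i\|A_i\|^2\le3\|A\|_F^2,\\
\|UB^\top\|_\Omega^2\le2\|B\|_F^2,\qquad\sum_jw_j'\|B_j\|^2\le3\|B\|_F^2 .
\end{gather*}
The two weighted bounds extend to concatenations by summing over the blocks.
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound \cite{Tropp}: if independent PSD matrices of order $D$ have norms at most $b$ and their expected sum is $\preceq I$, then the norm of their sum exceeds $2$ with probability at most $D(e/4)^{1/b}$.

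Apply it on $\cX$ to the quadratic forms $p^{-1}\delta_{ij}\ip{A_i}{V_j}^2$, and then to the forms $(pn_2)^{-1}\delta_{ij}\|A_i\|^2$. Under Model~\ref{m2}, group the terms $(i,j)$ and $(j,i)$. In each case $D\le n^2$, and we may take $b=2\mu rs/(pn_1n_2)\le2/(C_1\log^3n)$. Do the same on $\cY$ and take a union bound.
\end{proof}

A \emph{representation of size $u$} of a matrix $E$ is an identity
\begin{equation}\label{eq:rep}
E=\Us D\Vs^\top+\Delta_1(\Vs B_Y)^\top+\Us B_X\Delta_2^\top+\Delta_3\Delta_4^\top,
\end{equation}
where $\Delta_1,\Delta_3\in\cX^k$, $\Delta_2,\Delta_4\in\cY^k$, $\|B_X\|,\|B_Y\|\le1$, and each of $D,\Delta_1,\dots,\Delta_4$ has Frobenius norm at most $u$. Call the entry $(i,j)$ \emph{tame} if
\[
|E_{ij}|<6\alpha_1\alpha_2\quad\text{and}\quad m_{ij}:=\|(\Delta_3)_i\|^2/\alpha_1^2+\|(\Delta_4)_j\|^2/\alpha_2^2\le18 .
\]

\begin{lemma}\label{lem:sampling}
With probability at least $1-n^{-4}$, for every $u\ge0$ and every representation of size $u$,
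\[
\sum_{(i,j)\ \mathrm{tame}}E_{ij}^2\le96\|E\|_\Omega^2+\frac{Cu^2}{C_1\kappa^2}.
\]
\end{lemma}

This is proved in Appendix~\ref{app:sampling}. We also note that $XX^\top\preceq I+(XX^\top-I)_+$, so
\begin{equation}\label{eq:H}
\ip K{XX^\top}\le\tr K+\|K\|_F\sqrt{H(X)}\qquad\text{for }K\succeq0 .
\end{equation}
The same inequality holds with $X^\top X$ in place of $XX^\top$, and for $Y$.

\subsection{Proof of Lemma~\ref{lem:geom}}
Put
\[
a^2=\tau\|P^\perp X\|_F^2,\quad b^2=\tau\|P_\star^\perp PX\|_F^2,\quad h=\|P^\perp\Ms\|_F,\quad\vartheta=\|P^\perp\Us\|_F .
\]
Then $\sigma\vartheta\le h$, so $\tau\vartheta^2\le h^2/200$. The matrix $K=PP_\star^\perp P$ satisfies $0\preceq K\preceq I$ and $\tr K=r-\tr(PP_\star)=\vartheta^2$. Hence $\|K\|_F\le\vartheta$, and \eqref{eq:H} gives
\begin{equation}\label{eq:b}
b^2\le\tau\big(\vartheta^2+\vartheta\sqrt{H(X)}\big)\le h^2/100+H(X)/800 .
\end{equation}
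Comparing $P$ with $P_\star$ in the definition of the tail, we get
\[
a^2+\|P^\perp\Mh\|_F^2\le\tau\|P_\star^\perp X\|_F^2+\|P_\star^\perp E\|_F^2\le(a+b)^2+e^2 .
\]
Therefore
\[
h^2\le2\|P^\perp\Mh\|_F^2+2e^2\le4ab+2b^2+4e^2\le a^2/10+42b^2+4e^2 .
\]
By \eqref{eq:b}, $0.58h^2\le a^2/10+0.06H(X)+4e^2$. Since $\|P^\perp U\|_F\le\vartheta$, it follows that
\begin{equation}\label{eq:h}
\tau\|P^\perp U\|_F^2+h^2\le1.005h^2\le a^2/5+H(X)+8e^2 .
\end{equation}
Adding the corresponding inequality for $Y$ proves the first claim.

Obtain $B_X$ from $\Us^\top X$ by clipping its singular values at $1$, and put $B_X'=\Us^\top X-B_X$. Then $\Delta_X=X-\Us B_X=P_\star^\perp X+\Us B_X'$ lies in $\cX^k$. As $\sigma_j(B_X')\le(\sigma_j(X)-1)_+$,
\[
\|B_X'\|_F^2\le H(X)/4,\qquad\sum_j\sigma_j(B_X')^4\le H(X).
\]
By \eqref{eq:b} and \eqref{eq:h},
\[
\tau\|\Delta_X\|_F^2\le(a+b)^2+\tau H(X)/4\le3a^2+H(X)+e^2 .
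\]
Define $B_Y,B_Y',\Delta_Y$ in the same way. Then $\|\Delta_X\|_F^2+\|\Delta_Y\|_F^2\le200\kappa^2(3T+R+2e^2)$. Finally,
\[
D=\Us^\top E\Vs-B_X'B_Y^\top-B_XB_Y'^\top-B_X'B_Y'^\top .
\]
H\"older's inequality for Schatten norms bounds the Frobenius norm of the last term by $(H(X)H(Y))^{1/4}$. Hence $\|D\|_F\le e+2\sqrt R$, which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rsc}}
Equation \eqref{eq:decomp} is a representation of size $u$. Suppose that $\|X_i\|\le2\alpha_1$ and $\|Y_j\|\le2\alpha_2$. Then $|E_{ij}|\le5\alpha_1\alpha_2$, $\|(\Delta_X)_i\|\le3\alpha_1$ and $\|(\Delta_Y)_j\|\le3\alpha_2$, so $(i,j)$ is tame.

Now let $I=\{i:\|X_i\|>2\alpha_1\}$ and $K=X_I^\top X_I\preceq X^\top X$. By \eqref{eq:heavy}, $\tr K\le4R$ and $|I|\alpha_1^2\le R$. By \eqref{eq:H},
\[
\|K\|_F^2\le\ip K{X^\top X}\le4R+\|K\|_F\sqrt R,
\]
so $\|K\|_F\le3\sqrt R$. Using \eqref{eq:H} again, $\|X_IY^\top\|_F^2=\ip K{Y^\top Y}\le7R$. Also $\|\Ms_I\|_F^2\le|I|\alpha_1^2\le R$. Thus $\|E_I\|_F^2\le16R$.

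The columns with $\|Y_j\|>2\alpha_2$ obey the same bound. Lemmas~\ref{lem:sampling} and~\ref{lem:geom} now give
\[
e^2\le96\|E\|_\Omega^2+32R+\frac C{C_1}(T+R+e^2).
\]
Taking $C_1\ge640C$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}
We first construct entrywise covers whose sizes do not depend on $k$.

\begin{lemma}\label{lem:cover}
Let $a,b,t,\eps>0$ and $0<\eta\le1$.
\begin{enumerate}
\item[(i)] Let $v_1,\dots,v_m$ be vectors of norm at most $b$. The arrays $(\ip{v_h}x)_h$ with $\|x\|\le a$ can be approximated entrywise within $\eps$ from a set of log-cardinality at most $(ab/\eps)^2\log(2m+1)$.
\item[(ii)] Let $0\preceq K_1,\dots,K_m\preceq I$ have order $D$. There is a set of log-cardinality at most $8t\eta^{-2}\log(D+1)\log(2m+1)$ that contains, for each $S\succeq0$ with $\tr S\le t$, an array $y$ with $|y_h-\ip{K_h}S|\le\eta(1+\ip{K_h}S)$ for all $h$.
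\item[(iii)] Let $\mathcal A\subset\R^{n_1\times r}$ and $\mathcal B\subset\R^{n_2\times r}$ be subspaces on which $\|A_i\|^2\le\rho\|A\|_F^2$ and $\|B_j\|^2\le\rho'\|B\|_F^2$, where $\rho,\rho'>0$. There is a set of log-cardinality at most $Ct\eta^{-2}\log^2n$ with the following property. For all $A\in\mathcal A^k$ and $B\in\mathcal B^k$ with $\rho\|A\|_F^2/a^2+\rho'\|B\|_F^2/b^2\le t$, it contains a pair of arrays $(z,\hat m)$ such that, for all $i,j$,
\[
|z_{ij}-\ip{A_i}{B_j}|\le\tfrac12\eta ab(2+m_{ij}),\qquad|\hat m_{ij}-m_{ij}|\le\eta(2+m_{ij}),
\]
where $m_{ij}=\|A_i\|^2/a^2+\|B_j\|^2/b^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Start from $x'=0$. While $|\ip{v_h}{x-x'}|>\eps$ for some $h$, add $\pm\eps v_h/b^2$ to $x'$, with the sign of that inner product. Each step lowers $\|x-x'\|^2$ by at least $\eps^2/b^2$, so there are at most $(ab/\eps)^2$ steps. The output is determined by the sequence of signed indices, and there are at most $(2m+1)^\ell$ such sequences of length at most $\ell$.

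(ii) Add one coordinate, on which every $K_h$ vanishes, to make $\tr S=t$. Start from $G=0$, and put
\[
x_h=\ip{K_h}S,\qquad y_h=t\,\ip{K_h}{\exp G}/\tr\exp G .
\]
While $|x_h-y_h|>\eta(1+x_h)$ for some $h$, add $\varsigma\eta K_h/4$ to $G$, where $\varsigma=\operatorname{sign}(x_h-y_h)$.

The potential $t\log\tr\exp G-\ip GS$ is nonnegative and starts at $t\log(D+1)$. We use the Golden--Thompson inequality $\tr\exp(A+B)\le\tr(\exp A\exp B)$ for symmetric matrices, together with $\exp(\varsigma\eta K_h/4)\preceq I+(\varsigma\eta/4+\eta^2/16)K_h$. They show that one step changes the potential by at most
\[
-\frac\eta4|x_h-y_h|+\frac{\eta^2}{16}y_h\le-\frac\eta8|x_h-y_h|\le-\frac{\eta^2}8 .
\]
Here we used $y_h\le x_h+|x_h-y_h|\le2|x_h-y_h|/\eta$. So there are at most $8t\eta^{-2}\log(D+1)$ steps, and we count the outputs as in (i).

(iii) Give $\mathcal A\times\mathcal B$, whose dimension is at most $n^2$, the squared Euclidean norm $\rho\|A\|_F^2/a^2+\rho'\|B\|_F^2/b^2$. The quadratic forms $\frac12\|A_i/a\pm B_j/b\|^2$ have matrices $0\preceq K_{ij}^\pm\preceq I$. Regard the $k$ pairs of blocks of $(A,B)$ as vectors in this space, and let $S$ be the sum of their outer products. Then $\tr S\le t$. The numbers $x_{ij}^\pm=\ip{K_{ij}^\pm}S$ have sum $m_{ij}$ and difference $2\ip{A_i}{B_j}/(ab)$. Apply (ii), and set $\hat m=y^++y^-$ and $z=ab(y^+-y^-)/2$.
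\end{proof}

For the proof of Lemma~\ref{lem:sampling}, put
\[
\omega^2=\frac{\mu rs}{n_1n_2},\qquad u_0^2=\frac{\mu r}s,\qquad\eps_0=\alpha_1\alpha_2=\omega u_0 .
\]
By \eqref{eq:rate}, $\omega^2\log^3(n)/p\le1/(C_1\kappa^2)$. Note that $\|(\Us)_i\|^2\le s/n_1$, because $\cX$ contains $\Us\R^{r\times r}$. The bounds of Definition~\ref{def:s} extend blockwise to $\cX^k$ and $\cY^k$.

\paragraph{Step 1: approximating level sets.}
Fix $u>0$ and $0<\eps\le\eps_0$, and put $\ell=(\omega u/\eps)^2\log^2n$. We construct a deterministic family $\mathcal F(u,\eps)$ of index sets with $\log|\mathcal F(u,\eps)|\le C\ell$. For every representation of size $u$, it will contain a set $\mathcal S$ with
\begin{equation}\label{eq:sandwich}
\{(i,j)\text{ tame}:|E_{ij}|\ge3\eps\}\subset\mathcal S\subset\{(i,j):|E_{ij}|\ge\eps\}.
\end{equation}
Let $\eps'=\eps/6$. We approximate the four terms of \eqref{eq:rep} in turn, each from a set of log-cardinality at most $C\ell$.

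The first term is linear in $D$, and its coefficient vectors have norm $\|(\Us)_i\|\|(\Vs)_j\|\le\omega$. Part (i) of Lemma~\ref{lem:cover} gives accuracy $\eps'$.

In the invariant case, the second term is linear in $\Delta_1B_Y^\top\in\cX$, which has Frobenius norm at most $u$. The functionals $A\mapsto\ip{A_i}{(\Vs)_j}$ have norm at most $\omega$ on $\cX$, so (i) applies again.

Outside the invariant case, let $I$ index $r$ longest rows of $\Delta_1$, and split the second term in two.
\begin{itemize}
\item We have $\|(\Delta_1)_IB_Y^\top\|_F\le u\sqrt{s/n_1}$. Part (i), applied on $\R^{n_1\times r}$ with $b=\alpha_2$, approximates $(\Delta_1)_I(\Vs B_Y)^\top$ within $\eps'$.
\item The other rows of $\Delta_1$ have norm at most $a=u\sqrt{s/(rn_1)}$, so their entries in the second term are at most $a\alpha_2=\omega u/\sqrt r$ in absolute value. If $a\alpha_2\le\eps'$, approximate them by zero. Otherwise $r\le(\omega u/\eps')^2$, and recording $I$ costs $r\log n\le C\ell$. Apply (iii) to $A=\Delta_1$ and $B=\Vs B_Y$ with $\mathcal A=\cX$, $\mathcal B=\Vs\R^{r\times r}$ and
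\[
\rho=s/n_1,\qquad\rho'=\alpha_2^2,\qquad b=\alpha_2,\qquad t=2r,\qquad\eta=\eps'/(2a\alpha_2).
\]
The log-cardinality is at most $C\ell$. For $i\notin I$ we have $\|A_i\|\le a$ and $\|B_j\|\le b$, so the error is at most $\eps'$. Set this approximation to zero on the rows in $I$.
\end{itemize}
In all cases the second term is approximated within $2\eps'$. By symmetry, so is the third.

For the fourth term, apply (iii) to $(\Delta_3,\Delta_4)$ with $\mathcal A=\cX$, $\mathcal B=\cY$ and
\[
\rho=\frac s{n_1},\quad\rho'=\frac s{n_2},\quad a=\alpha_1,\quad b=\alpha_2,\quad t=\frac{2u^2}{u_0^2},\quad\eta=\frac{\eps'}{17\eps_0}\le\frac14 .
\]
The log-cardinality is again at most $C\ell$. A tame entry has $\hat m_{ij}\le23$. Conversely, $\hat m_{ij}\le23$ implies $m_{ij}\le32$, and then the fourth term is approximated within $\eps'$.

Let $\widehat E$ be the sum of the approximations. It is within $\eps$ of $E$ wherever $\hat m_{ij}\le23$. Therefore $\mathcal S=\{(i,j):\hat m_{ij}\le23,\ |\widehat E_{ij}|\ge2\eps\}$ satisfies \eqref{eq:sandwich}. These sets form $\mathcal F(u,\eps)$.

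\paragraph{Step 2: sampling the level sets.}
Under Model~\ref{m2}, omit the diagonal from all index sets and sums in this step and the next. For a fixed set $\mathcal S$, the count $|\mathcal S\cap\Omega|$ is a sum of independent Bernoulli$(p)$ variables with coefficients in $\{1,2\}$, and its mean is $p|\mathcal S|$. Since $1-\exp(-z)\ge z/2$ on $[0,1]$, we have $\mathbb E\exp(-|\mathcal S\cap\Omega|/2)\le\exp(-p|\mathcal S|/4)$. By Markov's inequality,
\[
\mathbb P\big(|\mathcal S\cap\Omega|\le p|\mathcal S|/2-x\big)\le\exp(-x/2).
\]
Let $J=\lceil\log_2n\rceil$. Consider $u\in\{u_0,2u_0,\dots,2^Ju_0\}$ and $\eps_h=2^{-h}\eps_0$ for $0\le h\le J$. There are at most $n^2$ such pairs. Take $x=2\log|\mathcal F(u,\eps_h)|+12\log n$, and note that $\omega u\ge\eps_h$. With probability at least $1-n^{-4}$, all these pairs and all $\mathcal S\in\mathcal F(u,\eps_h)$ satisfy
\begin{equation}\label{eq:count}
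\eps_h^2|\mathcal S|\le\frac2p\eps_h^2|\mathcal S\cap\Omega|+\frac Cp\omega^2u^2\log^2n .
\end{equation}

Take a representation of one of these sizes $u$, and let $\mathcal S_h$ satisfy \eqref{eq:sandwich} at level $\eps_h$. Entries with $|E_{ij}|<3\eps_J$ contribute at most $9\eps_0^2\le9\omega^2u^2$ to the sum of squares. Every other tame entry satisfies $3\eps_h\le|E_{ij}|<6\eps_h$ for some $h$, and so lies in $\mathcal S_h$. Also $\sum_h\eps_h^2\mathbf 1\{|E_{ij}|\ge\eps_h\}\le\frac43E_{ij}^2$. Summing \eqref{eq:count} over $h$ gives
\begin{equation}\label{eq:final}
\sum_{\rm tame}E_{ij}^2\le9\omega^2u^2+36\sum_h\eps_h^2|\mathcal S_h|\le96\|E\|_\Omega^2+\frac Cp\omega^2u^2\log^3n .
\end{equation}

\paragraph{Step 3: all sizes.}
For $u_0\le u\le nu_0$, round $u$ up to the grid, which only changes $C$. For $u>nu_0$, the left side of \eqref{eq:final} is at most $36n^2\eps_0^2\le36\omega^2u^2$.

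For $0<u<u_0$, multiply $D,\Delta_1,\Delta_2,\Delta_3$ by $u_0/u$. This gives a representation of $(u_0/u)E$ of size $u_0$. At that size, each of the four terms has entries bounded by $\eps_0$, and $m_{ij}\le2$. So all entries are tame, and rescaling \eqref{eq:final} gives the bound for $E$. The case $u=0$ is trivial. Since $\omega^2\log^3(n)/p\le1/(C_1\kappa^2)$, this proves the lemma under Model~\ref{m1}.

\paragraph{Step 4: the diagonal under Model~\ref{m2}.}
Here $\alpha_1=\alpha_2$. For each of the first three terms of \eqref{eq:rep}, the squared diagonal entries sum to at most $\alpha_1^2u^2$. For the fourth, the sum over tame diagonal entries is at most $18\alpha_1^2u^2$. The tame diagonal entries of $E$ therefore contribute at most $84\alpha_1^2u^2$. As $\alpha_1^2=\mu r/n_1\le1/(C_1\kappa^2)$, the proof is complete. \qed

\end{document}
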